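# The Price of Multi-Modality in Score Estimation: Exact Minimax Rates on Unions of Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The score of a smoothed distribution on a union of subspaces is a weighted average of single-subspace scores. Wu and Cai (2026) used this fact to estimate it at a rate governed by the intrinsic dimension $k$. We determine how far their score bound can be improved, and find that the weights can be strictly harder to learn than the scores they average. For $n$ samples of $\sigma$-subgaussian data on $M$ subspaces, the worst-case minimax risk at noise level $t$ has exact order
$$\frac{M}{nt}\Big(\frac{\sigma^2\log n}{t}\Big)^{k/2}\Big(1+\sqrt{\log n\,\log M}\Big)$$
over a wide range of parameters, with constants free of the ambient dimension. For every fixed arrangement of subspaces and all but finitely many $t<\sigma^2/2$, the risk has order $(\log n)^{k/2+\chi}/n$, where $\chi\in\{0,\frac14,\frac12\}$ is an explicit function of $t/\sigma^2$ and the principal angles. For $k$-sparse vectors with $k\ge2$, the value is $\chi=\frac14$. One estimator, with no tuning parameter, attains all of these rates.

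## 1 Introduction

A diffusion model uses $n$ samples from a target $p^\star$ to learn the scores $s_t^\star=\nabla\log p_t$ of the smoothed laws $p_t=p^\star*\mathcal N(0,tI_d)$. Learning $s_t^\star$ is equivalent to learning the optimal denoiser at noise level $t$. For multi-modal data, the denoiser must both decide which mode produced a noisy point and denoise within that mode. This leads to a basic question: *is it harder to learn $M$ modes together than to learn each of them separately?*

**Unions of subspaces.** Wu and Cai (2026) studied targets that are $\sigma$-subgaussian on each of $M$ subspaces of dimension at most $k$. Once the subspaces have been recovered, their estimator has squared $L^2(p_t)$ error at most of order
$$\frac{dM^3}{n}\Big(\frac1t+\frac{\sigma^{k\vee2}}{t^{(k\vee2)/2+1}}\Big)\operatorname{polylog}n.\tag{1}$$
Their proof treats the component scores and the posterior mixture weights separately. At the resolution of (1), the two tasks have the same cost. One might therefore expect the optimal rate to be $M$ times the single-subspace rate. We show that this is false, already for two lines in the plane.

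### 1.1 Main contributions

- **The worst-case rate.** We replace $dM^3$ in (1) by $M$, replace $k\vee2$ by $k$, and identify the logarithmic factor (Theorem 1). The bound exceeds $M$ times the single-subspace rate by a factor $1+\sqrt{\log n\log M}$. Theorem 2 shows that it is optimal up to constants when $\log M\le(\log n)^{1-\varepsilon}$.
- **The rate for each arrangement.** For fixed subspaces and a fixed noise level, three different rates occur. The principal angles determine which one applies (Theorem 3).
- **Integration over time.** The extra factor disappears if the loss is integrated over $t$ before the worst case is taken (Proposition 1).

### 1.2 Related works

**Minimax score estimation.** For subgaussian targets, Wibisono et al. (2024), Zhang et al. (2024) and Cai and Li (2025) analyze kernel estimators up to polylogarithmic factors. Dou et al. (2024) obtain sharp rates for smooth densities bounded below on a compact set. Liu (2026) proves the sharp rate $(\log n)^{d+1}/n$ for subgaussian targets when the training samples are themselves noisy. Here, as in diffusion training, the samples are clean.

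**Low-dimensional structure.** Chen et al. (2023) give the normal–tangent decomposition of the score on one subspace, and Martinez et al. (2026) study stratified spaces. The closest sharp result is by Luo et al. (2026). They determine the time-integrated risk for compactly supported targets on one subspace, by adding a Gaussian "blanket" to the empirical measure. Our estimator uses the same add-one idea, which goes back to Laplace, and Proposition 1 adapts their argument. Our theorems concern a single noise level, where the interaction between subspaces becomes visible.

**Other sources of ideas.** Block et al. (2022) found a transition for smoothed empirical measures when the noise variance equals the subgaussian variance proxy. It corresponds to $t=\sigma^2/2$ below. Our factor $\sqrt{\log M}$ parallels Nazarov's bound on the Gaussian surface area of a polytope with $M$ facets (see Klivans et al., 2008), and our use of random facets is inspired by Nazarov (2003).

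### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $a\vee b$ for the maximum, and $a\wedge b$ for the minimum. The density of $\mathcal N(0,tI_d)$ is $\varphi_t$. We set $\varphi=\varphi_1$ and $L=\log n$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants with the dependence allowed in the statement being proved.

## 2 Problem formulation

### 2.1 Preliminaries

**Posterior means.** Given a measure $\lambda$, its posterior at $x$ is the probability measure proportional to $\varphi_t(x-y)\lambda(dy)$. Differentiating under the integral shows that its mean and covariance satisfy Tweedie's formulas
$$m_\lambda(x)=x+t\nabla\log(\lambda*\varphi_t)(x),\qquad \Sigma_\lambda(x)=t\nabla m_\lambda(x).\tag{2}$$

**Principal angles.** An *arrangement* $\mathcal V=(V_1,\dots,V_M)$ is a list of distinct $k$-dimensional linear subspaces of $\mathbb R^d$, with $k\ge1$. Let $P_i$ be the orthogonal projection onto $V_i$, and let $P_i^\perp=I-P_i$. For $i\ne j$, define
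$$\cos\theta_{ij}=\|P_iP_j\|,\qquad q_{ij}=\dim(V_i\cap V_j^\perp).$$
Thus $\theta_{ij}\in[0,\pi/2]$ is the smallest principal angle between $V_i$ and $V_j$, and $q_{ij}$ is the number of principal angles equal to $\pi/2$.

### 2.2 Assumptions

We use the model of Wu and Cai, with a fixed constant $c_p\ge1$.

**Assumption 1 (Union of subspaces).** The law $p^\star$ is supported on $\bigcup_iV_i$. It satisfies $p^\star(V_i\cap V_j)=0$ for $i\neq j$, and $p^\star(V_i)\ge1/(c_pM)$ for all $i$.

**Assumption 2 (Subgaussian components).** For $Y\sim p^\star$, every $i$, and every unit vector $e\in V_i$, we have $\mathbb E[\exp(\langle Y,e\rangle^2/\sigma^2)\mid Y\in V_i]\le2$.

Call this class $\mathcal P(\mathcal V,\sigma)$. For an estimator built from i.i.d. samples $X^{(1)},\dots,X^{(n)}$ of $p^\star$, define
$$\mathcal L_t(\hat s,p^\star)=\mathbb E\int\|\hat s-s_t^\star\|^2p_t,\qquad \mathcal R_n(\mathcal V,t)=\inf_{\hat s}\sup_{p^\star\in\mathcal P(\mathcal V,\sigma)}\mathcal L_t(\hat s,p^\star).$$
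As in (1), the estimator may use $\mathcal V$. Our lower bounds therefore also hold when $\mathcal V$ is unknown.

## 3 Main results

### 3.1 Algorithm

At a query point $x$, add one artificial sample at each projection $P_ix$:
$$\hat s_t(x)=\nabla\log\Big(\sum_{l=1}^n\varphi_t(x-X^{(l)})+\sum_{i=1}^M\varphi_t(x-P_ix)\Big).\tag{3}$$
The second sum dominates every individual term of the first, which keeps the denominator stable. No thresholding, clipping, or knowledge of $\sigma$ is needed.

### 3.2 Theoretical guarantees

**Theorem 1 (Upper bound).** *Let $n\ge3\vee M$. For every arrangement, every $t>0$ and every $p^\star\in\mathcal P(\mathcal V,\sigma)$, the estimator (3) satisfies*
$$\mathcal L_t(\hat s_t,p^\star)\le C_k\,\frac{M}{nt}\Big(\big(1+\tfrac{\sigma^2}{t}\big)\log n\Big)^{k/2}\Big(1+\sqrt{\log n\,\log M}\Big),$$
*where $C_k$ depends only on $k$.*

The proof uses only the support of $p^\star$ and the tail of $\|Y\|$. It therefore also covers subspaces of dimension below $k$, after enlarging them.

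**Theorem 2 (Lower bound).** *Fix $k\geq 1$ and $\varepsilon\in(0,1)$. There are $c,n_0>0$, depending only on $k$ and $\varepsilon$, with the following property. If*
$$n\ge n_0,\qquad t\le c\sigma^2,\qquad M(\sigma^2/t)^{k/2}\le n^{1-\varepsilon},\qquad d\ge(k+1)M,$$
*then some arrangement of $M$ subspaces satisfies*
$$\mathcal R_n(\mathcal V,t)\ge c\,\frac{M}{nt}\Big(\frac{\sigma^2\log n}{t}\Big)^{k/2}\Big(1+\sqrt{\log n\,\big(\log M\wedge(\log n)^{1-\varepsilon}\big)}\Big).$$

The two bounds match when $\log M\le(\log n)^{1-\varepsilon}$. For larger $M$ they differ by at most a factor of order $(\log n)^{\varepsilon/2}$.

The arrangement in Theorem 2 depends on $n$ and $t$. We next fix the arrangement. Call a pair $i\ne j$ *active* at noise level $t$ if
$$\cos(2\theta_{ij})>2t/\sigma^2.$$

**Theorem 3 (Every fixed arrangement).** *Fix $\mathcal V$, $\sigma$, $c_p$ and $0<t<\sigma^2/2$, with $2t/\sigma^2\ne\cos(2\theta_{ij})$ for all $i\neq j$. As $n\to\infty$,*
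$$\mathcal R_n(\mathcal V,t)\asymp\frac{(\log n)^{k/2+\chi}}{n},\qquad
\chi=\begin{cases}1/2&\text{if some active pair has }q_{ij}=0,\\ 1/4&\text{if the least }q_{ij}\text{ over active pairs is }1,\\ 0&\text{otherwise.}\end{cases}$$
*The estimator (3) attains this rate.*

We record three consequences.

- *Two lines.* For lines at angle $\theta$, the rate is $(\log n)/n$ when $t<\frac{\sigma^2}2\cos2\theta$. It is $\sqrt{\log n}/n$ when $\frac{\sigma^2}2\cos2\theta<t<\frac{\sigma^2}2$. So the slower rate occurs at small noise exactly when $\theta<45^\circ$.
- *Sparse vectors.* Take all coordinate $k$-planes, with $2\le k<d$. Pairs that share $k-1$ coordinates have $\theta_{ij}=0$ and $q_{ij}=1$, and no pair has $q_{ij}=0$. The rate is $(\log n)^{k/2+1/4}/n$ for every $t<\sigma^2/2$.
- *The weights cause the loss.* Suppose an oracle supplied the true posterior weights. Applying Theorem 1 on each subspace separately, and using convexity of the squared norm, would remove the factor $1+\sqrt{\log n\log M}$.

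The hard distributions must change with $t$, as the next result shows.

**Proposition 1.** *Let $\tau\le\sigma^2$ and $n\ge3\vee M(\sigma^2/\tau)^{k/2}$. For every arrangement there are estimators $(\tilde s_t)_{t\ge\tau}$ such that*
$$\sup_{p^\star\in\mathcal P(\mathcal V,\sigma)}\int_\tau^\infty\mathcal L_t(\tilde s_t,p^\star)\,dt\le C_k\frac Mn\Big(\frac{\sigma^2\log n}{\tau}\Big)^{k/2}.$$

## 4 Analysis

This section states the main lemmas and sketches their use. Full proofs are in the appendices.

Dividing the data by $\sqrt t$ replaces $\sigma$ by $\sigma/\sqrt t$ and multiplies the risk by $t$. **We therefore take $t=1$ from now on.** By (2), the score error then equals the error in the posterior mean.

Let $\Lambda(z)$ be the largest norm of the projection of $z$ onto one of the spaces $V_i+V_j$, with $i=j$ allowed. If $Z$ is standard Gaussian on any subspace, Gaussian concentration and a union bound give
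$$\mathbb P\big(\Lambda(Z)>\sqrt{2k}+r\big)\le M^2e^{-r^2/2}.\tag{4}$$
For $y,y'\in\bigcup_iV_i$ we have $\langle z,y'-y\rangle\le\Lambda(z)\|y'-y\|$, and hence
$$\varphi(y+z-y')\le\varphi(z)\exp\big(\Lambda(z)^2-\|y'-y\|^2/4\big).\tag{5}$$

**Proof sketch of Theorem 1.** Let $\nu_i$ be $(2\pi)^{-k/2}$ times Lebesgue measure on $V_i$. Then
$$g_i(x):=(\nu_i*\varphi)(x)=\varphi(P_i^\perp x)=\max_{y\in V_i}\varphi(x-y).$$
Put $\mu=np^\star$, $\nu=\sum_i\nu_i$, $f=\mu*\varphi$, $g=\sum_ig_i$ and $h=f+g$. The estimator (3) corresponds to the posterior mean $\hat m$ of $\sum_l\delta_{X^{(l)}}+\nu$. Write $\Pi_x,\bar m,\Sigma$ for the posterior of $\mu+\nu$, its mean and its covariance.

**Lemma 1.** *There is a universal $C$ such that, at every $x$, we have $f\,\mathbb E\|\hat m-m_\mu\|^2\le C\mathcal B\le3Cg\operatorname{tr}\Sigma$, where*
$$\mathcal B=\frac1h\int\varphi(x-y)^2\|y-\bar m\|^2\mu(dy)+\frac{g^2}{h}\operatorname{tr}\Sigma+\frac{fg^2}{h^2}\|m_\nu-m_\mu\|^2.$$

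**Lemma 2.** *If $\lambda$ has mass $n$ on $\bigcup_iV_i$, then for all $y\in\bigcup_iV_i$ and $z\in\mathbb R^d$,*
$$\|m_{\lambda+\nu}(y+z)-y\|^2+\operatorname{tr}\Sigma_{\lambda+\nu}(y+z)\le8\Lambda(z)^2+8\log(n+2^kM).$$

Since $\operatorname{tr}\Sigma=\operatorname{div}\bar m$, we can integrate by parts. The tangent directions give a volume. The normal directions give that volume times $\sqrt{L\log M}$.

**Proof sketch of Theorem 2.** Suppose $\sigma^2\ge2$. Call a measure $\lambda$ on $\bigcup_iV_i$ *admissible* if it gives no mass to the closed unit ball or to any intersection $V_i\cap V_j$ with $i\neq j$, and
$$\int_{V_i}e^{\|y\|^2/\sigma^2}\lambda(dy)\le\frac n{6M}\quad\text{for all }i.$$
Complete it to a measure $\mu^0$ by adding one atom of mass $n/M-\lambda(V_i)$ on each $V_i$. These atoms, called *anchors*, have norm at most $1$ and lie in no other subspace.

Let $(y_\ell,y_\ell')$ be disjoint pairs of unit-mass atoms of $\lambda$, each pair lying on a common subspace. For signs $\omega_\ell=\pm1$, put
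$$\mu^\omega=\mu^0+\tfrac12\sum_\ell\omega_\ell(\delta_{y_\ell}-\delta_{y'_\ell}),\qquad f^\omega=\mu^\omega*\varphi,\qquad m^\omega=m_{\mu^\omega}.$$
Fix all signs except $\omega_\ell$, and use superscripts $\pm$ for its two values. The definition of the posterior mean gives
$$f^+(m^+-m^-)=\varphi(x-y'_\ell)(y_\ell-y'_\ell)+\big(\varphi(x-y_\ell)-\varphi(x-y'_\ell)\big)(y_\ell-m^-).\tag{6}$$
We use the following form of Assouad's method.

**Lemma 3.** *Let $n\ge4$ and $\delta>0$. Suppose that for each $\ell$ and each $x$ in a measurable set $A_\ell$, some unit vector $e$ satisfies $\langle e,m^+(x)-m^-(x)\rangle\ge\delta$ for all values of the other signs. Then*
$$\mathcal R_n(\mathcal V,1)\ge\frac{\delta^2}{128n}\sum_\ell\int_{A_\ell}\varphi(x-y_\ell)\,dx.$$

Consider two subspaces running side by side at distance $\sqrt\rho$, where $\rho\asymp L$. The *light* one carries about one sample per unit cube. The *heavy* one is $e^{\rho/2}$ times denser, so the two posterior weights balance on the light subspace itself. Changing the light mass in one cube cannot be reliably detected. Yet it moves the denoiser by about $\sqrt\rho$ in a layer of thickness $\rho^{-1/2}$. Each cube thus costs $\sqrt\rho/n$ instead of $1/n$.

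With many heavy subspaces, the Gaussian measure of this layer can grow by a factor $\sqrt{\log M}$. The next lemma arranges this on average over an equally large number of light subspaces.

**Lemma 4.** *Fix $\varepsilon,\eta\in(0,1)$. Let $L$ be large, $\rho=\eta L$, and $2\le M\le\exp(L^{1-\varepsilon})$. There are $1\le K\le M/2$, $b\ge0$ and sets $\mathcal Y,\mathcal A\subset[0,\infty)^K$, with $|\mathcal A|\le|\mathcal Y|=K$, that satisfy the following.*

*(i) All $y\in\mathcal Y$ have the same norm, which is at most $\sqrt\rho$. All $a\in\mathcal A$ have $\|a\|^2=\|y\|^2+\rho$. Also $\langle y-a,y\rangle\ge0$ for $y\in\mathcal Y$ and $a\in\mathcal Y\cup\mathcal A$.*

*(ii) For $y\in\mathcal Y$, $a\in\mathcal Y\cup\mathcal A$ and $\xi\sim\mathcal N(0,I_K)$, put*
$$T_a=\langle\xi,a-y\rangle-\langle y-a,y\rangle-b\sqrt\rho\,\mathbf 1\{a\in\mathcal A\}.$$
*Say that $a$ covers $y$ if $a-y$ has nonnegative entries and is orthogonal to $y$. Let $\mathcal E_y$ be the event that $|\langle\xi,y\rangle|\le3\sqrt\rho$ and that some $a^*\in\mathcal A$ covering $y$ satisfies*
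$$T_{a^*}\in[0,1],\qquad\sum_{a\ne y,a^*}e^{T_a}<1.$$
*Then $K^{-1}\sum_y\mathbb P(\mathcal E_y)\gtrsim\sqrt{(\log M)/L}$, with a constant depending only on $\varepsilon$ and $\eta$.*

**Proof sketch of Theorem 3.** At the light points, the heavy mass must outweigh the bulk of the distribution near the origin. It must also respect the tail bound. These two requirements are compatible for active pairs. Along a direction in $V_i\cap V_j^\perp$, the surface of equal weights bends away from $V_i$ like a parabola. It stays close for a length $L^{1/4}$ instead of $L^{1/2}$. Each right angle therefore divides the extra factor $L^{1/2}$ by $L^{1/4}$.

## 5 Discussion

The factor $d$ and two powers of $M$ in (1) can be removed. What remains includes a cost of multi-modality that no estimator avoids, and that depends on the angles between the modes. Proposition 1 shows that this cost belongs to individual noise levels. Our lower bounds do not imply a corresponding cost for sampling in Wasserstein distance.

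Three questions remain open. First, the exact order for polynomially large $M$ is unresolved within a factor $(\log n)^{o(1)}$. Second, Theorem 3 excludes the critical levels $t=\frac{\sigma^2}2\cos2\theta_{ij}$. Third, our upper bounds use the subspaces, and we have not determined the exact cost of learning them.

## References

- Block, A., Jia, Z., Polyanskiy, Y., and Rakhlin, A. (2022). Rate of convergence of the smoothed empirical Wasserstein distance. arXiv:2205.02128.
- Cai, C. and Li, G. (2025). Minimax optimality of the probability flow ODE for diffusion models. arXiv:2503.09583.
- Chen, M., Huang, K., Zhao, T., and Wang, M. (2023). Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. ICML.
- Dou, Z., Kotekal, S., Xu, Z., and Zhou, H. H. (2024). From optimal score matching to optimal sampling. arXiv:2409.07032.
- Klivans, A., O'Donnell, R., and Servedio, R. (2008). Learning geometric concepts via Gaussian surface area. FOCS.
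- Liu, J. (2026). Sharp minimax rates for estimating Gaussian mixture scores under tail constraints. arXiv:2612.20249.
- Luo, W., Chada, N. K., Zhang, S., and Yu, L. (2026). Robustness of diffusion models under distribution shift. arXiv:2609.27546.
- Martinez, R., Tang, R., and Lin, L. (2026). A deep generative approach to stratified learning. arXiv:2604.10650.
- Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807.
- Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory* 56(8).
- Wibisono, A., Wu, Y., and Yang, K. Y. (2024). Optimal score estimation via empirical Bayes smoothing. arXiv:2402.07747.
- Wu, J. and Cai, C. (2026). Diffusion models are statistically optimal for learning low-dimensional multi-modal distributions. ICML; arXiv:2605.30153.
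- Zhang, K., Yin, H., Liang, F., and Liu, J. (2024). Minimax optimality of score-based diffusion models: beyond the density lower bound assumptions. ICML.

## A Proof of theorems

### A.1 Proof of Theorem 1

The class grows with $\sigma$, so we may assume $\sigma\ge1$. Write the test point as $X=Y+Z$, with $Y\sim p^\star$ and $Z\sim\mathcal N(0,I_d)$. Set $R=C\sigma\sqrt L$ and $\Omega=\{x:\Lambda(x)\le R\}$. Assumption 2 gives $\mathbb P(\|Y\|>r)\le2ke^{-r^2/(k\sigma^2)}$. Together with (4), this yields $\mathbb P(X\notin\Omega)\lesssim n^{-4}$ when $C=C(k)$ is large.

**Error outside $\Omega$.** We have $\hat m(X)-m_\mu(X)=\mathbb E[\hat m(X)-Y\mid X,\text{data}]$. Jensen's inequality, Lemma 2 and (4) bound its fourth moment by $O(L^2)$. By Cauchy–Schwarz, the error outside $\Omega$ is $O(L/n^2)$. Lemma 1 now gives
$$n\mathcal L_1(\hat s_1,p^\star)\lesssim1+\int_\Omega\mathcal B\lesssim 1+\sum_i\int_\Omega g_i\operatorname{tr}\Sigma.\tag{7}$$

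Write $x=v+z$ with $v\in V_i$ and $z\in V_i^\perp$. Let $\mathbb E_z$ denote expectation over a standard Gaussian $z$ on $V_i^\perp$. For $F\ge0$,
$$\int_\Omega g_iF\le I_i[F]:=\int_{\|v\|\le R}\mathbb E_zF(v+z)\,dv.$$
Lemma 2 gives $\|\bar m(v+z)-v\|\lesssim\Lambda(z)+\sqrt L$. It also supplies the polynomial growth needed to integrate by parts.

**Tangent directions.** By (2) and the divergence theorem in $v$,
$$I_i[\operatorname{tr}(P_i\Sigma)]=\mathbb E_z\int_{\|v\|=R}\Big\langle\bar m(v+z),\frac vR\Big\rangle\lesssim R^{k-1}(R+\sqrt L)\lesssim R^k.\tag{8}$$

**Normal directions.** By Gaussian integration by parts and Lemma 2,
$$\mathbb E_z\operatorname{tr}(P_i^\perp\Sigma)=\mathbb E_z\int\langle z,y-v\rangle\,\Pi_{v+z}(dy)\lesssim\mathbb E_z\big[\Lambda(z)(\Lambda(z)+\sqrt L)\big].$$
If $M=1$, then $\Lambda(z)=0$. Otherwise (4) gives $\mathbb E_z\Lambda(z)^2\lesssim\log M\le L$. In both cases
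$$I_i[\operatorname{tr}(P_i^\perp\Sigma)]\lesssim R^k\sqrt{L\log M}.$$
Substituting this and (8) into (7) proves the theorem. ∎

### A.2 Proof of Theorem 2

We begin with the contribution of one subspace.

**Claim 1.** *Fix $\eta\in(0,1)$ and let $r^2\ge(2+\eta)L$. Take a translated unit cubic lattice in $V_1$, and let $\lambda$ put unit mass at its points with norm in $[r,(1+\eta)r]$. If $\lambda$ is admissible and $n$ is large, then*
$$\mathcal R_n(\mathcal V,1)\gtrsim\mathbb P(\Lambda(z)\le1)\,r^k/n.$$
*Here $z$ is standard Gaussian on $V_1^\perp$, and the constants depend only on $k$ and $\eta$.*

Set $\eta=\varepsilon/(8k+20)$, $\rho=\eta L$ and $r=\sigma\sqrt\rho$. The hypothesis $t\le c\sigma^2$ lets us take $\sigma$ larger than any given constant. If $M=1$, the measure in Claim 1 is admissible because $r^ke^{4\rho}=o(n)$, and $\Lambda(z)=0$. This settles that case.

**Construction.** Let $M\ge2$. Apply Lemma 4 with $M'=M\wedge\lfloor\exp(L^{1-\varepsilon})\rfloor$ in place of $M$. Take $\lfloor M/(2K)\rfloor$ mutually orthogonal copies of $\mathbb R^k\times\mathbb R^K$ in $\mathbb R^d$, called blocks. In each block use the subspaces
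$$V_a=\{(u,\,u_1a/r):u\in\mathbb R^k\},\qquad a\in\mathcal Y\cup\mathcal A.$$
For $u\in\mathbb Z^k\cap[r,2r]^k$, put $\alpha=u_1/r\in[1,2]$. Let $\lambda$ give the point $(u,\alpha a)$ the mass
$$1\quad\text{if }a\in\mathcal Y,\qquad\qquad\exp(\alpha^2\rho/2-\alpha b\sqrt\rho)\quad\text{if }a\in\mathcal A.$$
Bring the number of subspaces up to $M$ by adding generic ones that contain no atom.

Each subspace has at most $(2r)^k$ atoms. They have mass at most $e^{2\rho}$ and squared norm at most $(4k+8)\sigma^2\rho$. Since
$$\frac Mn(2r)^ke^{(4k+10)\rho}\le(4\rho)^{k/2}n^{-\varepsilon/2}\to0,$$
the measure $\lambda$ is admissible. On each $V_y$ with $y\in\mathcal Y$, pair atoms indexed by $u$ and $u+e_1$. This gives the same number of disjoint pairs on each such subspace, and $\gtrsim Mr^k$ pairs in total.

**Test sets.** Fix a pair with $y_\ell=(u,\alpha y)$. Write $x=y_\ell+Z$, and let $(z,\xi)$ be the component of $Z$ in the block of $y_\ell$. Define $A_\ell$ by the conditions
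$$\|z\|\le1/8,\qquad\xi\in\mathcal E_y,\qquad\Lambda(Z)^2\le C_1L.$$
By (4), for a suitable $C_1=C_1(k)$ the last condition fails with Gaussian probability at most $1/n$. Lemma 4 therefore gives
$$\sum_\ell\int_{A_\ell}\varphi(x-y_\ell)\,dx\gtrsim Mr^k\sqrt{(\log M')/L}.\tag{9}$$

**The density on $A_\ell$.** Consider an atom $(u+\Delta,\alpha'a)$ in the same block, where $\alpha'=\alpha+\Delta_1/r$. Lemma 4(i) gives
$$\|\alpha'a-\alpha y\|^2=\alpha'^2\rho\,\mathbf 1\{a\in\mathcal A\}+(\alpha'-\alpha)^2\|y\|^2+2\alpha\alpha'\langle y-a,y\rangle.$$
Hence the contribution of this atom to $(\mu^0*\varphi)(x)/\varphi(Z)$ is exactly
$$\exp\Big(\langle z,\Delta\rangle-\frac{\|\Delta\|^2}2+\frac{\Delta_1\langle\xi,y\rangle}r-\frac{\Delta_1^2\|y\|^2}{2r^2}+\alpha'T_a-\alpha'(\alpha-1)\langle y-a,y\rangle\Big).\tag{10}$$
For $\sigma\ge24$, this is at most $\exp(\|\Delta\|/4-\|\Delta\|^2/2+\alpha'T_a)$. On $\mathcal E_y$ we have $\sum_ae^{\alpha'T_a}\le2+e^2$. So the sum of (10) over the block is $O(1)$.

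The anchors and the atoms of other blocks are at distance at least $r-1$ from $y_\ell$. By (5), they contribute at most $ne^{C_1L-(r-1)^2/4}$, which is at most $1$ when $\sigma$ is large. Thus $f^\omega(x)\asymp\varphi(Z)$ for all $\omega$.

**Separation.** The unit vector $e=(0,a^*-y)/\sqrt\rho$ is orthogonal to $y_\ell$ and $y'_\ell$. Its inner product with every atom of $\lambda$ is nonnegative, and its inner product with every anchor is at least $-1$. The atom $(u,\alpha a^*)$ has inner product $\alpha\sqrt\rho$ with $e$, and its contribution (10) is at least $1$. Therefore $\langle e,m^\omega(x)\rangle\gtrsim\sqrt\rho$ for all $\omega$.

Formula (10) also gives $\varphi(x-y'_\ell)\le e^{-1/4}\varphi(x-y_\ell)$. By (6), we obtain $\langle-e,m^+-m^-\rangle\gtrsim\sqrt L$ on $A_\ell$. Lemma 3 and (9) yield
$$\mathcal R_n(\mathcal V,1)\gtrsim\frac{Mr^k}{n}\sqrt{L\log M'}.\qquad∎$$

### A.3 Proof of Theorem 3

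Constants may now depend on $\mathcal V$, $\sigma$ and $c_p$. We have $\sigma^2>2$, and a pair is active exactly when $\cos^2\theta_{ij}>\frac12+\sigma^{-2}$.

For a pair $(i,j)$, write $q=q_{ij}$, $U=V_i\cap V_j^\perp$ and $E=P_iV_j$. Then $V_i$ is the orthogonal sum of $E$ and $U$. We use the coordinates
$$x=v+z,\qquad v=a+u,\qquad a\in E,\quad u\in U,\quad z\in V_i^\perp.$$

#### Lower bound

Choose $\eta$ with $(2+\eta)(1+\eta)^2<\sigma^2$. Claim 1, with $r^2=(2+\eta)L$ and a generic lattice translate, gives $\mathcal R_n\gtrsim L^{k/2}/n$. It remains to treat an active pair with $q\le1$.

**Construction.** The vectors $\bar w\in V_j$ with $\|P_i\bar w\|^2>(\frac12+\sigma^{-2})\|\bar w\|^2$ form a nonempty open cone. Choose one that lies in no other subspace, and put $\bar v=P_i\bar w$. After rescaling $\bar w$, we have
$$\frac{\|\bar w-\bar v\|^2}2+\frac{\|\bar w\|^2}{\sigma^2}<1<\frac{\|\bar v\|^2}2.\tag{11}$$
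Choose a linear map $B:E\to V_i^\perp$ such that $a+Ba\in V_j$ for all $a\in E$ and $B\bar v=\bar w-\bar v\neq0$. For a small constant $\eta>0$, let $\lambda$ be the sum of two measures:

- The heavy part is the image under $a\mapsto a+Ba$ of the measure $e^{\|Ba\|^2/2}da$ on $\{a\in E:\|a-\sqrt L\bar v\|\le2\eta\sqrt L\}$.
- The light part has unit atoms on a generic translate of a unit cubic lattice in $V_i$, restricted to $\|a-\sqrt L\bar v\|\le\eta\sqrt L$ and $\|u\|\le L^{1/4}$.

The left inequality in (11) makes $\lambda$ admissible for small $\eta$ and large $n$. Pairing adjacent light atoms gives $\asymp L^{k/2-q/4}$ disjoint pairs.

**Test sets.** Define $A_\ell$ by
$$\|v-y_\ell\|\le1/4,\qquad\|z\|\le C_2,\qquad\big|\langle z,Ba\rangle-\|u\|^2/2\big|\le1.$$
Here $\|Ba\|\asymp\sqrt L$ and $\|u\|^2\lesssim\sqrt L$. The last condition thus describes a slab in $z$ of width $\asymp L^{-1/2}$ at bounded distance from the origin. For large $C_2$, it follows that $\int_{A_\ell}\varphi(x-y_\ell)dx\gtrsim L^{-1/2}$.

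**Separation.** On $A_\ell$, the heavy part contributes to $f^\omega$ the amount
$$\varphi(z)\,e^{\langle z,Ba\rangle-\|u\|^2/2}\int e^{-\|a'-a\|^2/2+\langle z,B(a'-a)\rangle}\,da'\asymp1.$$
The light part also contributes $\asymp1$. The anchors contribute at most $ne^{-(\|x\|-1)^2/2}=o(1)$, by the right inequality in (11).

Let $e=B\bar v/\|B\bar v\|$, which is orthogonal to $V_i$. Every point of the heavy part has inner product $\gtrsim\sqrt L$ with $e$, so $\langle e,m^\omega\rangle\gtrsim\sqrt L$. Also $\varphi(x-y'_\ell)\le e^{-1/4}\varphi(x-y_\ell)$. Hence (6) gives $\langle-e,m^+-m^-\rangle\gtrsim\sqrt L$. By Lemma 3,
$$n\mathcal R_n\gtrsim L\cdot L^{k/2-q/4}\cdot L^{-1/2}=L^{k/2+(2-q)/4}.$$

#### Upper bound

We use the notation of A.1, so $R\asymp\sqrt L$. Let $\mu_i=\mu|_{V_i}$, $h_i=(\mu_i+\nu_i)*\varphi$ and $w_i=h_i/h$. Let $\Pi_x^i$ be the posterior of $\mu_i+\nu_i$. It depends only on $P_ix$, and $\Pi_x=\sum_iw_i\Pi^i_x$. Define
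$$\kappa_i=\int e^{-\|P_ix-y\|^2/2}\,\Pi_x^i(dy),\qquad D_{ij}=\int\|P_i^\perp y\|^2\,\Pi_x^j(dy),\qquad D_i=\sum_{j\ne i}w_jD_{ij}.$$

**Reduction to pairs.** We show that
$$\mathcal B\lesssim\sum_ig_i\big(\operatorname{tr}(P_i\Sigma)+\|P_i^\perp x\|^2+\kappa_iw_iD_i\big).\tag{12}$$
First observe that
$$g_i\kappa_iw_i=\frac1h\int\varphi(x-y)^2(\mu_i+\nu_i)(dy)\ge2^{-k/2}\frac{g_i^2}h.\tag{13}$$
For $y\in V_i$, we have $\|y-\bar m\|^2\le\|P_i(y-\bar m)\|^2+D_i$ and $\varphi(x-y)\le g_i$. With the equality in (13), this handles the first term of $\mathcal B$.

For the other two terms, let $V_i$ be a subspace nearest to $x$. Then $g\le Mg_i$, so $g^2/h\lesssim g_i\kappa_iw_i\le g_i$. The second term is handled by $\operatorname{tr}\Sigma\le\operatorname{tr}(P_i\Sigma)+D_i$. The law of total covariance gives
$$\Sigma\succeq\frac{fg}{h^2}(m_\nu-m_\mu)(m_\nu-m_\mu)^\top.\tag{14}$$
Also $(f/h)\|P_i^\perp m_\mu\|^2\le D_i$. So the third term is at most
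$$g\operatorname{tr}(P_i\Sigma)+\frac{2g^2}hD_i+2g\|P_i^\perp m_\nu\|^2.$$
Finally, $m_\nu=\sum_jg_jP_jx/g$, and $\|P_i^\perp P_jx\|\le2\|P_j^\perp x\|$ because $V_i$ is nearest. Thus $g\|P_i^\perp m_\nu\|^2\le4\sum_jg_j\|P_j^\perp x\|^2$. This proves (12).

By (7), (8) and (12), it suffices to show that $J_{ij}:=I_i[\kappa_iw_iw_jD_{ij}]$ satisfies
$$J_{ij}\lesssim\begin{cases}R^{k+1-q/2}&\text{for active pairs with }q\le1,\\ R^k&\text{for all other pairs.}\end{cases}\tag{15}$$

**Inactive pairs.** Write $\theta=\theta_{ij}$. The critical case is excluded, so $\cos^2\theta<\frac12+\sigma^{-2}<1$. Choose $0<\delta<\frac13\sin\theta$ such that $\gamma:=\cos^2\theta+2\delta-\frac12<\sigma^{-2}$. Put
$$S=\{y\in V_j:\|x-P_iy\|<\delta\|y\|\}.$$
We first show that
$$\frac1h\int_S\|y\|^2\varphi(x-y)(\mu_j+\nu_j)(dy)\lesssim1.\tag{16}$$

The measure $\mu$ has mass at least $n/2$ in a fixed ball, so $h(x)\gtrsim n\varphi(x)e^{-C\|x\|}$. On $S$ we have $\|x\|\le2\|y\|$ and $\langle x,y\rangle\le(\cos^2\theta+\delta)\|y\|^2$. The $\mu_j$ part of (16) is therefore $\lesssim\mathbb Ee^{\gamma\|Y\|^2}$. This expectation is bounded. Indeed, a fine finite net of unit vectors $e$ in each subspace satisfies $\gamma\|y\|^2\le\max_e\langle y,e\rangle^2/\sigma^2$ there, and Assumption 2 applies.

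On $S$ we also have $\|z\|\le\delta\|y\|$ and $\|x-y\|\ge\|P_i^\perp y\|-\|z\|\ge2\delta\|y\|$. Since $h\ge g_i=\varphi(z)$, we get $\varphi(x-y)/h\le e^{-\delta^2\|y\|^2}$. This bounds the $\nu_j$ part and proves (16).

On $V_j\setminus S$ we have $\|y\|\le\|x-P_iy\|/\delta$. Hence
$$w_jD_{ij}\lesssim1+\int\|x-P_iy\|^2\,\Pi_x(dy)=1+\|z\|^2+\operatorname{tr}(P_i\Sigma)+\|v-P_i\bar m\|^2.$$
Moreover,
$$\kappa_iw_i\|v-P_i\bar m\|^2\le2w_i\int e^{-\|v-y\|^2/2}\big(\|v-y\|^2+\|P_i(y-\bar m)\|^2\big)\Pi^i_x(dy)\le2+2\operatorname{tr}(P_i\Sigma).$$
Now (8) gives $J_{ij}\lesssim R^k$.

**Active pairs.** The measure $\mu_j$ has mass $\gtrsim n$ in a fixed ball, so
$$\int e^{\|y-P_jx\|^2/4}\,\Pi_x^j(dy)\lesssim\frac{n+2^{k/2}}{ne^{-(\|P_jx\|+C)^2/2}}.$$
Jensen's inequality gives $D_{ij}\lesssim1+\|x\|^2$. Put $\psi=h_ih_j/(h_i+h_j)^2$, so that $w_iw_j\le\psi\le\frac14$. We need two estimates:
$$\mathbb E_z[\psi D_{ij}]\lesssim R\quad\text{for }\|v\|\le R,\tag{17}$$
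$$\int_0^\infty r\,(\kappa_i\psi)(a+re+z)\,dr\le3\quad\text{for every unit }e\in U.\tag{18}$$

For (17), let $m',\Sigma'$ be the posterior mean and covariance of $\mu_i+\nu_i+\mu_j+\nu_j$, and put $w=h_j/(h_i+h_j)$. Then $\|P_i^\perp m'\|^2\le w^2D_{ij}$, so
$$\operatorname{tr}(P_i^\perp\Sigma')\ge wD_{ij}-w^2D_{ij}=\psi D_{ij}.$$
Gaussian integration by parts gives $\mathbb E_z\operatorname{tr}(P_i^\perp\Sigma')=\mathbb E_z\langle z,m'\rangle\le\mathbb E_z[\|z\|\sqrt{D_{ij}}]\lesssim R$.

For (18), put $H_l=h_l/\varphi=\int e^{\langle x,y\rangle-\|y\|^2/2}(\mu_l+\nu_l)(dy)$. Along the ray $x=a+re+z$, the function $H_j$ is constant because $e\perp V_j$. Let $G(r)\le H_i$ be the part of the integral $H_i$ over $\{\langle y,e\rangle>0\}$. If $\langle y,e\rangle\le r/2$, then $\|v-y\|\ge r/2$. Otherwise $r\le2\langle y,e\rangle$. Therefore $r\kappa_i\le re^{-r^2/8}+2G'/H_i$, and
$$r\kappa_i\psi\le\frac r4e^{-r^2/8}+\frac{2H_jG'}{(G+H_j)^2}.$$
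The two terms integrate to at most $1$ and $2$, which proves (18).

Note that $D_{ij}$ does not depend on $u$, and that $\mathbb E_zD_{ij}\lesssim R^2$ for $\|a\|\le R$. There are three cases.

- If $q=0$, then (17) gives $J_{ij}\lesssim R^{k+1}$.
- If $q=1$, use (17) on $\|u\|\le\sqrt R$ and (18) on $\|u\|>\sqrt R$. This gives $J_{ij}\lesssim R^{k-1}(\sqrt R\cdot R+R^{-1/2}\cdot R^2)\lesssim R^{k+1/2}$.
- If $q\ge2$, use polar coordinates in $U$, the bound $r^{q-1}\le R^{q-2}r$, and (18). This gives $J_{ij}\lesssim R^{k-q}R^{q-2}R^2=R^k$.

This proves (15) and the theorem. ∎

### A.4 Proof of Proposition 1

The integrated loss is invariant under rescaling, so take $\tau=1$. Use $R$ and $\Omega$ from A.1. Let $\nu'$ be twice the restriction of $\nu$ to $\{\|y\|\le2R\}$. Its mass is $|\nu'|\lesssim MR^k$. Let $\tilde s_t$ be the score of $\tilde p_t=\tilde p*\varphi_t$, where
$$\tilde p=\frac{\sum_l\delta_{X^{(l)}}+\nu'}{n+|\nu'|}.$$
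For laws with finite second moments, the relative de Bruijn identity (Verdú, 2010) states that
$$\int_1^\infty\!\!\int\|\nabla\log\tilde p_t-\nabla\log p_t\|^2p_t\,dx\,dt=2\,\mathrm{KL}(p_1\|\tilde p_1).$$
Put $W_l=\varphi(x-X^{(l)})$ and $\tilde h=\nu'*\varphi+\sum_{l\le n}W_l$. The expected divergence equals $\log(1+|\nu'|/n)+\mathbb E\log(f/\tilde h)(X)$.

On $\Omega$ we have $\nu'*\varphi\ge g$. Introducing one more independent sample gives
$$\mathbb E\frac f{\tilde h}\le n\,\mathbb E\frac{W_{n+1}}{W_1+\dots+W_{n+1}}<1.$$
By Jensen's inequality, the contribution of $\Omega$ is nonpositive.

Everywhere, $f\le n\varphi e^{\Lambda^2/2}$, and $\nu'*\varphi\ge\varphi$ by symmetry of $\nu'$. By Cauchy–Schwarz, the contribution of $\Omega^c$ is $O((L+\sigma^2)/n^2)$. This is $O(\sigma/n)$ because $1\le\sigma\le n$. The expected divergence is therefore $O(MR^k/n)$. ∎

## B Proof of lemmas

### B.1 Proof of Lemma 1

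Since $\bar m-m_\mu=(g/h)(m_\nu-m_\mu)$, the third term of $\mathcal B$ equals $f\|\bar m-m_\mu\|^2$. It remains to control $\hat m-\bar m$.

Put $W_l=\varphi(x-X^{(l)})\in[0,g]$ and $\hat h=g+\sum_lW_l$. The vector
$$\hat h(\hat m-\bar m)=g(m_\nu-\bar m)+\sum_lW_l(X^{(l)}-\bar m)$$
has mean zero, and its second moment is at most $\int\varphi(x-y)^2\|y-\bar m\|^2\mu(dy)$. So the event $\{\hat h\ge h/4\}$ contributes at most $16$ times the first term of $\mathcal B$.

The event $F=\{\hat h<h/4\}$ is empty unless $h>4g$. In that case each sum $S_l=\sum_{l'\ne l}W_{l'}$ has mean at least $h-2g\ge h/2$. The multiplicative Chernoff bound gives $\mathbb P(S_l<h/4)\le e^{-h/(16g)}$. By convexity,
$$\|\hat m-\bar m\|^2\le\|m_\nu-\bar m\|^2+\frac1g\sum_lW_l\|X^{(l)}-\bar m\|^2.$$
The event $F$ implies $S_l<h/4$, and $S_l$ is independent of $X^{(l)}$. Hence
$$f\,\mathbb E[\|\hat m-\bar m\|^2\mathbf 1_F]\le\frac{h^2}ge^{-h/(16g)}\operatorname{tr}\Sigma\lesssim\frac{g^2}h\operatorname{tr}\Sigma.$$

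Finally, each term of $\mathcal B$ is at most $g\operatorname{tr}\Sigma$. This follows from $\varphi(x-y)\le g$, from $g\le h$, and from the total covariance inequality (14), respectively. ∎

### B.2 Proof of Lemma 2

Let $\Pi$ be the posterior of $\lambda+\nu$ at $y+z$. Its normalizing constant is at least $g(y+z)\ge\varphi(z)$. By (5),
$$\int e^{\|y'-y\|^2/8}\,\Pi(dy')\le e^{\Lambda(z)^2}\int e^{-\|y'-y\|^2/8}(\lambda+\nu)(dy')\le e^{\Lambda(z)^2}(n+2^kM).$$
Jensen's inequality bounds $\int\|y'-y\|^2\,\Pi(dy')$, which is the left side of the lemma. ∎

### B.3 Proof of Lemma 3

Each law $\mu^\omega/n$ gives mass $1/M$ to every subspace. Its conditional exponential moments are at most $e^{1/2}+\frac32\cdot\frac16<2$. So it belongs to $\mathcal P(\mathcal V,\sigma)$.

Give $\omega$ the uniform prior. Let $N_\ell,N'_\ell$ count the samples at $y_\ell,y'_\ell$. The likelihood is proportional to $\prod_\ell(1+\omega_\ell/2)^{N_\ell}(1-\omega_\ell/2)^{N'_\ell}$. The signs thus remain independent given the data, and those indexed by $I=\{\ell:N_\ell=N'_\ell=0\}$ remain uniform. For any estimator $\hat m$, Bessel's inequality gives
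$$\mathbb E\big[\|\hat m(x)-m^\omega(x)\|^2\mid\text{data}\big]\ge\sum_{\ell\in I}\big\|\mathbb E[\omega_\ell m^\omega(x)\mid\text{data}]\big\|^2\ge\frac{\delta^2}4\sum_{\ell\in I}\mathbf 1_{A_\ell}(x).$$
We have $\mathbb P(\ell\in I)=(1-2/n)^n\ge1/16$. Every test density $f^\omega/n$ is at least $(\mu^0*\varphi)/(2n)$, and $(\mu^0*\varphi)(x)\ge\varphi(x-y_\ell)$. Integrating over $x$ proves the lemma. ∎

### B.4 Proof of Lemma 4

If $M$ is below a constant $M_0(\varepsilon)$, take $K=1$, $\mathcal Y=\{0\}$, $\mathcal A=\{\sqrt\rho\}$ and $b=0$. The event is then $\sqrt\rho\,\xi\in[0,1]$, which has probability $\asymp L^{-1/2}$. We now assume $M\ge M_0$.

**Parameters.** Let $Q=\lfloor M/2\rfloor\wedge\lfloor L^2\rfloor$, and let $N$ be the largest integer with $Q^N\le M/2$. Set
$$K=Q^N,\qquad r=\lceil Q^{\varepsilon/30}\rceil,\qquad J=(r+1)^N,\qquad\gamma^2=\frac\rho{Nr}.$$
Define $b\geq 1$ by $be^{b^2/2}=50J$. For large $M_0$ and $L$, we have $1\le N\le\sqrt Q\wedge L^{1-\varepsilon}$, $r\le2L^{\varepsilon/15}$ and $\log J\asymp\log M$. Consequently,
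$$\log J\le b^2\le3\log J,\qquad b\le\frac{\sqrt\rho}8,\qquad\gamma^2\ge L^{\varepsilon/2},\qquad\frac{b\sqrt\rho}{2Nr}\ge3\log Q.\tag{19}$$

**Construction.** Work in $\mathbb R^{N\times Q}\subseteq\mathbb R^K$. Let $\mathcal Y$ consist of the $K$ matrices with one entry $\gamma$ in each row and zeros elsewhere. Draw $a_1,\dots,a_K$ independently. Each row of each $a_j$ is $\gamma$ times the indicator of an independent uniform set of $r+1$ columns.

For $y\in\mathcal Y$ and any of these matrices $a$, let $u$ count the rows in which $a$ vanishes at the nonzero entry of $y$. Then $\langle y-a,y\rangle=\gamma^2u$, and (i) holds. Moreover, $a_j$ covers $y$ exactly when $u=0$, which has probability $J/K$.

Fix $y$. Condition on a value of $a_1$ that covers $y$, and put $e=(a_1-y)/\sqrt\rho$. Condition also on a value $\langle\xi,e\rangle=b_1\in[b,b+\rho^{-1/2}]$. This range is equivalent to $T_{a_1}\in[0,1]$, and it gives $b_1\le2b$. We show that the remaining requirements of $\mathcal E_y$ hold with conditional probability at least $1/2$.

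**Other points of $\mathcal Y$.** If $a\in\mathcal Y$ differs from $y$ in $u$ rows, then $T_a$ is Gaussian. Its mean is at most $(b_1/\sqrt\rho-1)\gamma^2u\le-\frac34\gamma^2u$, and its variance is at most $2\gamma^2u$. Hence
$$\mathbb E[1\wedge e^{T_a}]\le\mathbb Ee^{T_a/2}\le e^{-\gamma^2u/8}.$$
The sum over $a\in\mathcal Y\setminus\{y\}$ is at most $(1+Qe^{-\gamma^2/8})^N-1=o(1)$.

**Other points $a_j$.** Fix $a=a_j$ with $j\ne1$. Let $o_l\le r$ count the entries of row $l$ in which both $a$ and $a_1-y$ are nonzero. Put $\beta=\sum_lo_l/(Nr)$. The variable $G=\langle\xi,a-y\rangle/\sqrt\rho$ is Gaussian, with mean $b_1\beta$ and variance $1+2u/(Nr)-\beta^2$.

With $b_u=b+\sqrt\rho\,u/(Nr)$, we have $T_a=\sqrt\rho(G-b_u)$. Since $\sqrt\rho\ge2b$,
$$1\wedge e^{T_a}\le e^{b(G-b_u)}e^{-b|G-b_u|}.$$
Tilting by $e^{bG}$ leaves $G$ Gaussian with the same variance. If $\beta\le1/2$, this variance is at least $3/4$, so the tilted mean of $e^{-b|G-b_u|}$ is at most $1/b$. If $\beta>1/2$, that mean is at most $1\le e^{b^2\beta}/b$. Evaluating $\mathbb Ee^{b(G-b_u)}$ and using (19), we get in both cases
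$$\mathbb E_\xi[1\wedge e^{T_a}]\le\frac{e^{-b^2/2}}b\exp\Big(3b^2\beta-\frac{(b\sqrt\rho-b^2)u}{Nr}\Big)\le\frac{Q^{-3u}}{50J}\prod_{l:\,o_l>0}(r+1)^9.$$

Now average over the independent rows of $a$. Given that row $l$ contains the nonzero entry of $y$, the probability that $o_l>0$ is at most $r^2/(Q-1)$. So each row contributes a factor of at most
$$\frac{r+1}Q\Big(1+\frac{(r+1)^{11}}{Q-1}\Big)+\frac{(r+1)^9}{Q^3}\le\frac{r+1}Q(1+Q^{-1/2}).$$
Since $N\le\sqrt Q$, the product of these factors is at most $3J/K$. Thus $\sum_{j\ne1}\mathbb E[1\wedge e^{T_{a_j}}]\le3/50$.

**Conclusion.** By Markov's inequality, the sum of $1\wedge e^{T_a}$ over all the other points is below $1$ with conditional probability at least $47/50-o(1)$. In that case the sum of $e^{T_a}$ is also below $1$. Since $y\perp e$ and $\|y\|^2\le\rho$, the condition $|\langle\xi,y\rangle|\le3\sqrt\rho$ fails with conditional probability at most $1/9$. This gives the claimed probability $1/2$.

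The same argument applies with any $a_j$ in place of $a_1$. The $K$ resulting events are disjoint, because in each only one index $j$ has $T_{a_j}\ge0$. Their total probability is at least
$$K\cdot\frac JK\cdot\frac12\,\mathbb P\big(\mathcal N(0,1)\in[b,b+\rho^{-1/2}]\big)\gtrsim\frac{Je^{-b^2/2}}{\sqrt\rho}=\frac b{50\sqrt\rho}\asymp\sqrt{\frac{\log M}L}.$$
Average over $y$, and fix $a_1,\dots,a_K$ that achieve at least this average. Let $\mathcal A$ be the set of their values. Removing repeated values can only enlarge the events. ∎

## C Proof of Claim 1

Pair adjacent lattice points to obtain $\gtrsim r^k$ disjoint pairs. Write $x=v+z$ with $v\in V_1$ and $z\in V_1^\perp$. Suppose that $\|v-y_\ell\|\le1$ and $\Lambda(z)\le1$, and consider
$$\frac1{\varphi(z)}\int(1+\|y-y_\ell\|)\varphi(x-y)\,\mu^\omega(dy).$$
The lattice contributes $O(1)$. The anchors contribute $O(nre^{-(r-2)^2/2})$, which is $o(1)$ because $r^2\ge(2+\eta)L$. Hence $f^\omega(x)\asymp\varphi(z)$ and $\|m^\omega(x)-y_\ell\|\lesssim1$, uniformly in $\omega$.

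Let $A_\ell$ require that $\Lambda(z)\le1$ and that $v$ lie within a small constant $c$ of $(y_\ell+y'_\ell)/2$. On this set, $|\varphi(x-y_\ell)-\varphi(x-y'_\ell)|\lesssim c\,\varphi(z)$. For small $c$, the first term on the right of (6) dominates, so $\langle y_\ell-y'_\ell,m^+-m^-\rangle\gtrsim1$. Finally,
$$\int_{A_\ell}\varphi(x-y_\ell)\,dx\gtrsim\mathbb P(\Lambda(z)\le1).$$
Lemma 3 proves the claim. ∎
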